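# The Price of Selection in Generalization via Learned Feature Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Kharel, Kuzborskij, Rebeschini and Abbasi-Yadkori bound the generalization gap of ridge regularized nonlinear least squares by $\sqrt{d_{\rm eff}/n}$, where $d_{\rm eff}$ is an effective dimension of the trained model. They need a selection assumption, which forbids the fitted predictions to jump as the responses vary. We determine what remains true without it. For ReLU networks with one hidden layer of width $q$, the sharp rate is $\sqrt{q\,d_{\rm eff}/n}$ up to logarithms. In terms of the effective dimension alone it is $d_{\rm eff}/\sqrt n$. The upper bound covers all nondegenerate local minimizers and does not depend on the input dimension, on any norm, or on the ridge level. The lower bound is attained by the global minimizer. With two hidden layers, an effective dimension of at most seven is compatible with a constant gap. The main tool is a container theorem for the leading eigenspaces of all subsamples of a design.

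## 1 Introduction

The effective dimension of a linear smoother controls how much noise it can fit. For a neural network, the analogous quantity can be computed at the trained weights. It measures the response of one local solution to small changes in the labels. Training also chooses among many local solutions, and that choice can fit noise too. We ask how large this second effect can be.

**Setup.** We use the fixed design framework of Kharel et al. [1]. The inputs $x_1,\dots,x_n$, with $n\ge3$, are the rows of $X\in\mathbb R^{n\times d}$, and the responses are $Y=f^\star+\xi\in\mathbb R^n$. The noise coordinates are independent, centered and $\sigma^{-2}$-strongly log concave, for example $\mathcal N(0,\sigma^2)$. For a model with prediction vector $h=h(\theta)$ and $\lambda>0$, the objective is
$$L_\lambda(\theta)=\widehat L(\theta)+\tfrac\lambda2|\theta|^2,\qquad \widehat L(\theta)=\tfrac1{2n}|h-Y|^2 .$$
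The generalization gap is the risk on fresh responses minus $\widehat L$. Expanding the squares gives
$$\operatorname{gen}(\theta)=\frac{\langle\xi,h-f^\star\rangle}{n}+\frac{\mathbb E|\xi|^2-|\xi|^2}{2n}.\tag{1}$$

Let $J$ be the Jacobian of $h$, let $\widehat G=J^\top J/n$, and let $\widehat H=\nabla^2L_\lambda$. A stationary point with $\widehat H\succ0$ is a *nondegenerate local minimizer*. Define
$$d_{\rm eff}=\operatorname{tr}\big((\widehat H^{-1}\widehat G)^2\big),\qquad d_{\rm lin}=\operatorname{tr}\big(((\widehat G+\lambda I)^{-1}\widehat G)^2\big).$$
For a rule that returns such minimizers, write $D_n=\mathbb E\,d_{\rm eff}$ and $R_n=\mathbb E\widehat L$. The generalization bound of [1] is
$$\mathbb E\operatorname{gen}\le\sigma\sqrt{8R_nD_n/n}+2\sigma^2D_n/n.\tag{2}$$

Its *selection assumption* requires $Y\mapsto h$ to lie in the Sobolev space $W^{1,2}$. A one parameter example in [1], with a rule that deliberately switches branches, shows that some condition is needed for general models. This leaves open whether (2) survives for ReLU networks, the principal application in [1], or for a natural rule such as exact minimization.

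Jumps are known to add degrees of freedom that derivatives do not detect. See Hansen and Sokol [2] for nonlinear least squares, and [3, 4, 5] for model search. These works identify or evaluate the missing term, but do not bound it by the local geometry of a network.

Several other approaches use spectra. Oymak et al. [6] analyze gradient descent through the leading singular space of a Jacobian. The Jacobian rank is related to local notions of capacity in [7, 8]. Closest to our upper bound are the random design bounds of Li and Xu [9], which multiply layer sizes by effective dimensions of the layer features. Their first layer term involves the spectrum of the whole input matrix, which a small $d_{\rm eff}$ does not constrain.

### 1.1 Summary of contributions

1. **A bound without the selection assumption.** For one hidden layer, removing the assumption costs a factor $\sqrt q\log^3n$ (Theorem 2). Nondegeneracy forces $q\le d_{\rm eff}$, so the gap is $\widetilde O(d_{\rm eff}/\sqrt n)$.

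2. **A matching lower bound for the global minimizer.** The factor $\sqrt q$ is necessary even under exact minimization (Theorem 5). The threshold for a vanishing gap is therefore $d_{\rm eff}\approx\sqrt n$, whereas (2) suggests $d_{\rm eff}\approx n$.

3. **Sharpness for bounded data.** With bounded inputs and targets, local minimizers attain the same rate for widths up to about $d_{\rm eff}^{2/3}$ (Theorem 6).

4. **Failure at the next depth.** With two hidden layers, bounded effective dimension does not imply a vanishing gap (Theorem 7).

| Result | Setting | Gap |
|---|---|---|
| Kharel et al. [1] | Smooth models, selection assumption | $O(\sqrt{D/n})$ |
| Corollary 3 | One hidden layer, any nondegenerate local minimizer | $\widetilde O(\sqrt{qD/n})$ |
| Theorem 5 | One hidden layer, global minimizer, $q\lesssim D$, $qD\lesssim n$ | $\Omega(\sqrt{qD/n})$ |
| Theorem 6 | One hidden layer, bounded data, $q^{3/2}\log q\lesssim D$, large $n$ | $\Omega(\sqrt{qD/n})$ |
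| Theorem 7 | Two hidden layers of width two, $D=7$ | $\Omega(1)$ |

*Table 1. Here $D$ bounds the effective dimension, $\sigma=1$, and the training loss is $O(1)$.*

Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the operator norm, and $P_U$ is the orthogonal projection onto $U$. For $A\subseteq[n]$, the matrix $X_A$ consists of the rows in $A$, and $I_A$ is the diagonal indicator matrix of $A$.

## 2 Effective Dimension and a Selection Free Bound

### 2.1 Effective dimension at a stationary point

Except in Theorem 7, the model is the shallow network of [1],
$$f(x;\theta)=q^{-1/2}\sum_{j=1}^qa_j\langle w_j,x\rangle_+ .$$
As there, derivatives are taken at points with *strict gates*, meaning that no sample preactivation is zero. This condition is part of our definition of a stationary point. Set
$$s_j=\operatorname{sign}a_j,\quad v_j=\frac{|a_j|w_j}{\sqrt q},\quad A_j=\{i:\langle x_i,v_j\rangle>0\},\quad\Lambda=n\lambda\sqrt q,\quad c_j=\frac{|v_j|}\Lambda .$$
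Then $h=\sum_js_j(Xv_j)_+$ and
$$nL_\lambda=\tfrac12|h-Y|^2+\Lambda\sum_j|v_j|+\tfrac{n\lambda}2\sum_j(|a_j|-|w_j|)^2.\tag{3}$$
This is the familiar group lasso form of weight decay [10, 11], whose degrees of freedom are covered by [12]. Define
$$K=\sum_jc_jI_{A_j}XX^\top I_{A_j},\qquad d_K=\operatorname{tr}\big((K(K+I)^{-1})^2\big).$$

**Lemma 1 (Stationary points).** *A point with strict gates is stationary if and only if, for every $j$, we have $|a_j|=|w_j|$ and*
$$v_j=s_jc_jX^\top I_{A_j}(Y-h).\tag{4}$$
*At such a point $d_K\le d_{\rm lin}$. It is a nondegenerate local minimizer if and only if the vectors $(Xv_j)_+$ are linearly independent. In that case*
$$\max\{q,d_{\rm lin}\}\le d_{\rm eff}\le q+d_K.$$

The proof is in Appendix A.

### 2.2 Uniform generalization

**Theorem 2 (Selection free bound).** *Let $e^{-n}\le\delta\le1/2$. With probability at least $1-\delta$, simultaneously for all widths $q$, all $\lambda>0$ and all stationary points $\theta$,*
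$$\operatorname{gen}(\theta)\le C\sigma\Big(\sigma+\sqrt{\widehat L(\theta)}\Big)\frac{\sqrt{q(1+d_{\rm lin})}\,\log^3n+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

The covering and manifold estimates of [1] bound $d_{\rm lin}$, so they can be inserted directly, with no curvature factor. The counterpart of (2) is as follows.

**Corollary 3 (Arbitrary learning rules).** *Every measurable rule that returns nondegenerate local minimizers of width $q$ satisfies*
$$\mathbb E\operatorname{gen}\le C\sigma(\sigma+\sqrt{R_n})\sqrt{\frac{qD_n}n}\log^3n\le C\sigma(\sigma+\sqrt{R_n})\frac{D_n\log^3n}{\sqrt n}.$$

### 2.3 From subsample geometry to generalization

By (4), each neuron resembles a ridge estimator on its active set. That set depends on the noise and may range over exponentially many subsets. We need a short list of subspaces that captures the leading eigenvectors for every subset.

Nyström approximation [13, 14] gives such a list when a *trace* is small. However, $d_{\rm eff}$ controls only a sum of *squared* eigenvalues. For example, the Gram matrix $n^{-1/2}I+\frac{10}n\mathbf 1\mathbf 1^\top$ has bounded Frobenius norm, yet projecting out $o(\sqrt n)$ inputs leaves an eigenvalue near $10$. We therefore use subspaces that need not be spanned by inputs.

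Let $\mu_1(A)\ge\mu_2(A)\ge\cdots$ be the eigenvalues of $X_AX_A^\top$, and put
$$\phi_t(A)=\Big(\frac1t\sum_{i>t}\mu_i(A)^2\Big)^{1/2}.$$

**Theorem 4 (Spectral containers).** *For every $X$ and integer $t\ge1$, there is a list of at most $\exp(Ct\log^4n)$ pairs $(U,\tau)$, where $U\subseteq\mathbb R^d$ is a subspace of dimension at most $Ct\log^2n$, such that every $A\subseteq[n]$ has a listed pair with*
$$\|X_A(I-P_U)\|^2\le\tau\le\phi_t(A).$$

*Proof sketch.* We assign each set a short random sample as its fingerprint. If two sets share a fingerprint, a random leading direction of one has constant overlap with the leading eigenspace of the other. Projecting out that eigenspace reduces a Schatten potential by a constant factor, and we iterate. Appendix B gives the proof.

The fingerprint terminology comes from the container method [15]. Using one sample against all short descriptions follows an idea of Babai and Kimmel [16]. Appendix C deduces Theorem 2 and Corollary 3 by chaining over the containers, one neuron at a time.

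## 3 How Selection Affects Generalization

In this section $\sigma=1$. Other noise levels follow by rescaling. The proofs are in Appendix D.

### 3.1 Global minimizers

**Theorem 5 (The factor $\sqrt q$ is necessary).** *Let $q\ge2$ be even, $m\ge1$ and $n\ge5qm$. Let each noise coordinate be standard Gaussian, or let each be standard Gaussian conditioned on $[-2,2]$. There are inputs in the unit ball, a target with $\|f^\star\|_\infty\le n^C$, and $\lambda>0$ with the following properties.*

1. *Whenever $|\xi|^2\le5n$, every global minimizer of $L_\lambda$ has strict gates, is nondegenerate, and satisfies $d_{\rm eff}\le2(q+m+1)$.*
2. *Every measurable choice of global minimizer satisfies $\mathbb E\widehat L\le3$ and $\mathbb E\operatorname{gen}\ge c\sqrt{qm/n}$.*

For Gaussian noise, the event in part 1 has probability at least $1-e^{-n}$. For truncated noise it always occurs, so every hypothesis of (2) holds except Sobolev regularity.

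Taking $m\ge q$ matches the first bound of Corollary 3 up to logarithms, and $m=q$ matches the second. With $n=5q^2$, the global minimizer has $d_{\rm eff}=O(\sqrt n)$ and a constant gap.

*Proof sketch.* We construct $O(q+m)$ inputs on which $2^{\Omega(qm)}$ networks tie for the minimum norm. The remaining inputs have small norm and read out the signs that distinguish these networks. They contribute almost nothing to $d_{\rm eff}$, but their noise breaks the tie.

### 3.2 Bounded data

The preceding example has a large signal to noise ratio. The next one does not.

**Theorem 6 (Bounded inputs and targets).** *Let $q\ge C$ be a multiple of $8$, and let $m\ge Cq^{3/2}\log q$ be even. There are finitely many points in the unit ball with fixed proportions, targets in $[-18,18]$, and a fixed $\lambda>0$ such that the following holds under standard Gaussian noise. For all sufficiently large multiples $n$ of $6qm$, with probability at least $0.9$, some nondegenerate local minimizer satisfies*
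$$d_{\rm eff}\le9m,\qquad\widehat L\le C,\qquad\operatorname{gen}\ge c\sqrt{qm/n}.$$

*Proof sketch.* Each neuron is switched on or off on a whole block of inputs, apart from one exceptional input. The switches form a code on which the linear contributions cancel. Only the exceptions remain. They change the predictions by a constant, although their contribution to the Jacobian is small.

### 3.3 Two hidden layers

**Theorem 7 (No bound at the next depth).** *Consider $f(x)=a^\top(W_2(W_1x)_+)_+$, with two units in each hidden layer and weight decay on all parameters. For every large $n$, there are inputs, a target and $\lambda>0$ such that, under standard Gaussian noise and with probability at least $0.9$, some nondegenerate local minimizer with strict gates satisfies*
$$d_{\rm eff}\le7,\qquad\widehat L\le1,\qquad\operatorname{gen}\ge1/20.$$

*Proof sketch.* Six inputs force the second layer to compute a steep step. Every other input has its own coordinate and can rest on either side of the step with negligible leverage.

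## 4 Discussion

The selection assumption in [1] is worth a factor $\sqrt q$ for one hidden layer, up to logarithms. For two hidden layers, no bound in terms of effective dimension and width can replace it. Our examples are consistent with (2), because their prediction maps jump.

Some questions remain. We have not optimized the factor $\log^3n$. Like the ReLU results of [1], our upper bound requires strict gates. For bounded targets, we do not know the sharp rate when $d_{\rm eff}^{2/3}\ll q\le d_{\rm eff}$. Theorems 6 and 7 concern selected local minimizers, and we do not claim that gradient descent reaches them.

## Appendix A. Proof of Lemma 1

Strict gates imply $w_j\ne0$. Stationarity under the rescaling $(a_j,w_j)\mapsto(ta_j,w_j/t)$ gives $|a_j|=|w_j|$. Near such a point, $(v_j,|a_j|-|w_j|)_j$ is a smooth coordinate system. The first order conditions of (3) in these coordinates are (4).

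Put $S=J\widehat H^{-1}J^\top/n$, so that $d_{\rm eff}=\operatorname{tr}S^2$. At a stationary point, $S$ does not depend on the coordinates. Write $u_j=v_j/|v_j|$ and
$$\Psi=[\,s_1I_{A_1}X\ \cdots\ s_qI_{A_q}X\,],\qquad N_\beta=\bigoplus_jc_j^{-1}(I-\beta u_ju_j^\top).$$
The Hessian of (3) in $v$ is $\Psi^\top\Psi+N_1$. The other coordinates decouple, have positive curvature, and do not affect $h$. So nondegeneracy means that $\Psi$ is injective on $\ker N_1$, which is the stated independence condition.

Using $c_j=a_j^2/(qn\lambda)$, direct differentiation gives
$$K=\Psi N_0^{-1}\Psi^\top\preceq\Psi N_{1/2}^{-1}\Psi^\top=JJ^\top/(n\lambda).$$
Let $S_\beta=\Psi(\Psi^\top\Psi+N_\beta)^{-1}\Psi^\top$. Then $d_K=\operatorname{tr}S_0^2\le\operatorname{tr}S_{1/2}^2=d_{\rm lin}$.

In the nondegenerate case, $S_{1/2}\preceq S_1=S\preceq I$. Moreover, $S$ fixes the $q$-dimensional space $\Psi(\ker N_1)$. This proves both lower bounds on $d_{\rm eff}$. Finally, $S_1-S_0$ has rank at most $q$, so eigenvalue interlacing gives $d_{\rm eff}\le q+d_K$. ∎

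## Appendix B. Geometric Proofs

We use two known facts. First, $N$ affine functions on $\mathbb R^r$ have at most $(2N+1)^r$ joint sign patterns, zeros included.

The second is due to Cohen, Nelson and Woodruff [17, Section 4]. If $\|V\|\le1$ and $\|V\|_F^2\le r$ with $r\ge1$, there is a diagonal matrix $\Pi$ with at most $Cr$ nonzero entries such that $\|V^\top\Pi^2V-V^\top V\|\le1/2$.

**Lemma 8 (Row selection).** *Let $M=Z^\top Z$ and $\vartheta>0$. Some set of at most $C(1+\operatorname{tr}M(M+\vartheta I)^{-1})$ rows of $Z$ spans a subspace $U$ with $\|Z(I-P_U)\|^2\le\vartheta$.*

*Proof.* Apply the cited result to $V=Z(M+\vartheta I)^{-1/2}$. It gives $Z^\top\Pi^2Z\succeq(M-\vartheta I)/2$. The left side vanishes on vectors orthogonal to the selected rows. ∎

### B.1 One deflation step

Fix any matrix $Z$ with rows $z_1,\dots,z_n$. Put $M_A=Z_A^\top Z_A$ and $p=\lceil\log_2n\rceil$. Call $A$ *admissible* if $1/2<\|M_A\|\le1$ and $\|M_A\|_F^2\le2t$.

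**Lemma 9 (Fingerprints).** *There is a list of at most $\exp(Ct\log^2n)$ subspaces of the row space of $Z$, each of dimension at most $Ct$, such that every admissible $A$ has a listed $U$ with*
$$\operatorname{tr}(P_UM_A^p)\ge10^{-3}\operatorname{tr}M_A^p.$$

*Proof.* Set $\varepsilon=10^{-3}$.

*Sparse approximation.* Let $A,A'$ be admissible and put $V=Z_{A\cup A'}$. Then $\|VV^\top\|_F^2\le8t$. Apply Lemma 8 to the matrix $VV^\top$, whose rows are the vectors $Vz_i$, with $\vartheta=\varepsilon^4$. We obtain a projection $P$ onto the span of at most $C_1t$ such vectors, with $C_1$ absolute, and
$$\|(I-P)V\|^2=\|(I-P)VV^\top(I-P)\|\le\varepsilon^2.$$
Call $u$ *sparse* if it lies in the span of at most $C_1t$ of the $z_i$. For every $g$, we can write $PVg=Vu$ with $u$ sparse. Hence
$$|Z_{A\cup A'}(g-u)|\le\varepsilon|g|.\tag{5}$$

*Fingerprints.* For admissible $A$, let $\Sigma=M_A^p/\operatorname{tr}M_A^p$. The power mean inequality gives
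$$1\ge\sum_{i\in A}z_i^\top\Sigma z_i=\frac{\operatorname{tr}M_A^{p+1}}{\operatorname{tr}M_A^p}\ge n^{-1/p}\|M_A\|\ge\frac14.$$
Round $z_i^\top\Sigma z_i$ down to a multiple $\nu_i$ of $1/(8n)$. Then $1/8\le\sum_{i\in A}\nu_i\le1$. Define
$$Q_A(u)=\sum_{i\in A}\nu_i\mathbf 1\{\langle z_i,u\rangle^2\ge\nu_i\},$$
and note that $Q_A(u)\le|Z_Au|^2$.

Consider a random draw that equals $(i,\nu_i)$ with probability $\nu_i$, for $i\in A$, and is blank otherwise. Then $Q_A(u)$ is the probability of drawing a pair $(i,\nu)$ with $\langle z_i,u\rangle^2\ge\nu$. By the sign pattern bound, sparse vectors define at most $n^{Ct}$ such events.

Hoeffding's inequality and a union bound give a sample of length $Ct\log n$ whose frequencies approximate all these probabilities within $\varepsilon$. Fix one such sample as the fingerprint of $A$. There are at most $\exp(Ct\log^2n)$ fingerprints. If $A$ and $A'$ share one, then
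$$|Q_A(u)-Q_{A'}(u)|\le2\varepsilon\quad\text{for every sparse }u.\tag{6}$$

*The list.* For each fingerprint that occurs, choose one admissible $A'$ with that fingerprint. List the span $U$ of the eigenvectors of $M_{A'}$ with eigenvalue at least $\varepsilon^2$. Its dimension is at most $2t/\varepsilon^4$.

Let $A$ have the same fingerprint. For any $g$, choose $u$ as in (5). Using (6),
$$\begin{aligned}Q_A(g/2)&\le Q_A(u)+Q_A(g-u)\\&\le|Z_{A'}u|^2+2\varepsilon+\varepsilon^2|g|^2\\&\le2|Z_{A'}g|^2+2\varepsilon+3\varepsilon^2|g|^2\\&\le2|P_Ug|^2+2\varepsilon+5\varepsilon^2|g|^2.\end{aligned}$$
Now take $g\sim\mathcal N(0,\Sigma)$. Each $\langle z_i,g\rangle$ has variance at least $\nu_i$, so
$$\mathbb E\,Q_A(g/2)\ge\tfrac18\,\mathbb P(|\mathcal N(0,1)|\ge2)>0.005.$$
Since $\mathbb E|g|^2=1$, it follows that $\operatorname{tr}(P_U\Sigma)\ge10^{-3}$. ∎

### B.2 Proof of Theorem 4

We construct a pair for each $A$ and count the possible outcomes. If $\phi_t(A)=0$, the row space of $X_A$ is spanned by at most $t$ inputs. Take this space and $\tau=0$.

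Otherwise apply Lemma 8 to $X_A$ with $\vartheta=t^{-1}\sum_{i>t}\mu_i(A)\le\sqrt n\,\phi_t(A)$. The trace in that lemma is at most $2t$, so $U$ is spanned by at most $Ct$ inputs. Set $\tau=n\max_{i\in A}|(I-P_U)x_i|^2$. There are at most $n^{Ct}$ such initial pairs, and
$$\|X_A(I-P_U)\|^2\le\tau\le n^{3/2}\phi_t(A).$$

While $\tau>\phi_t(A)$, put $Z=\tau^{-1/2}X(I-P_U)$. The $i$th eigenvalue of $M_A$ is at most $\min\{1,\mu_i(A)/\tau\}$, so $\|M_A\|_F^2\le2t$. Perform one of two operations.

- If $\|M_A\|\le1/2$, halve $\tau$.
- Otherwise, enlarge $U$ by the subspace $U'\perp U$ supplied by Lemma 9.

Both preserve $\|X_A(I-P_U)\|^2\le\tau$. An enlargement replaces $M_A$ by $PM_AP$, where $P=I-P_{U'}$. Jensen's inequality in an eigenbasis of this compression gives
$$\operatorname{tr}\big((PM_AP)^p\big)\le\operatorname{tr}(PM_A^p)\le0.999\operatorname{tr}M_A^p.$$
The potential $\operatorname{tr}M_A^p$ is at most $n$, and it exceeds $1/(2n)$ whenever $\|M_A\|>1/2$. Thus at most $C\log n$ enlargements precede each halving. There are at most $C\log n$ halvings.

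The process therefore stops after at most $C\log^2n$ operations. Each adds at most $Ct$ dimensions and is chosen from at most $\exp(Ct\log^2n)$ options determined by the current pair. This gives both bounds. ∎

### B.3 From input containers to neuron outputs

**Lemma 10 (Neuron containers).** *For each $t\ge1$, there is a family $\mathcal E_t$ of at most $\exp(Ct\log^4n)$ subspaces of $\mathbb R^n$, each of dimension at most $Ct\log^2n$, with the following property. If $v=X_A^\top e$ and $A=\{i:\langle x_i,v\rangle>0\}$, then some $E\in\mathcal E_t$ satisfies*
$$\operatorname{dist}((Xv)_+,E)\le5\phi_t(A)|e|.$$

*Proof.* We may assume $e\ne0$. Fix a pair $(U,\tau)$ from Theorem 4, and consider all $(v,e)$ whose active set is assigned this pair. Write $v=u+z$ with $u=P_Uv$. Then $|z|\le\sqrt\tau|e|$.

If $\tau=0$, then $v\in U$. It suffices to list $I_AXU$ for each of the at most $(2n+1)^{\dim U}$ possible active sets.

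If $\tau>0$, rescale so that $\tau|e|=1$. Classify $v$ by the signs of all numbers $\langle x_i,u\rangle-\ell/n$, for $i\in[n]$ and integers $|\ell|\le n$. There are at most $n^{C\dim U}$ classes. Choose a representative $v'=u'+z'$ of each, with active set $A'$, and list $I_{A'}XU$.

For $v$ in that class, each of $X_Az$, $X_Az'$, $X_{A'}z$ and $X_{A'}z'$ has norm at most $1$. If $i\in A\triangle A'$, exactly one of $\langle x_i,v\rangle$ and $\langle x_i,v'\rangle$ is positive. So $\langle x_i,u\rangle$ and $\langle x_i,u'\rangle$ cannot both exceed $1$ or both be less than $-1$. They therefore differ by at most $1/n$, and
$$|\langle x_i,v\rangle|\le|\langle x_i,v-v'\rangle|\le1/n+|\langle x_i,z-z'\rangle|.$$
Consequently,
$$|(Xv)_+-I_{A'}Xu|\le|(I_A-I_{A'})Xv|+|X_{A'}z|\le(1+2\sqrt2)+1<5.$$
Undo the rescaling and use $\tau\le\phi_t(A)$. ∎

## Appendix C. Generalization Proofs

Write $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$ for a standard Gaussian vector $g$. For integers $q,D\in[n]$, let $T_{q,D}$ consist of all vectors $h-\beta f^\star$ of norm at most $1$, where $\beta\in\mathbb R$ and
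$$h=\sum_{j\le q}s_j(Xv_j)_+,\qquad v_j=s_jc_jX^\top I_{A_j}e,\qquad|e|\le1,\qquad d_K\le D.$$
Here $A_j$ is the active set of $v_j$, and the $c_j$ are arbitrary positive numbers, also used to define $K$. The set $T_{q,D}$ does not depend on the noise or on $\lambda$.

**Proposition 11 (Gaussian width).** $w(T_{q,D})\le C\sqrt{qD}\log^3n$.

*Proof.* Put $K_j=c_jI_{A_j}XX^\top I_{A_j}$, and let $F_j^2$ be the sum of its squared eigenvalues after the first $4D$. Fewer than $4D$ eigenvalues of $K$ exceed $1$. If $P$ projects onto the remaining eigenvectors, then $\|PKP\|_F^2\le4D$. Interlacing and positive semidefiniteness give
$$\sum_jF_j^2\le\sum_j\|PK_jP\|_F^2\le\|PKP\|_F^2\le4D.$$
Hence $\sum_jF_j\le2\sqrt{qD}$.

Let $t_\ell=4D\cdot2^\ell$, and stop at the first $L\ge0$ with $t_L\ge n$. Lemma 10 supplies vectors $h_{j\ell}$, each in a member of $\mathcal E_{t_\ell}$, with
$$|(Xv_j)_+-h_{j\ell}|\le5F_j/\sqrt{t_\ell},\qquad h_{jL}=(Xv_j)_+.$$
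Each increment $h_{j,\ell+1}-h_{j\ell}$ has norm at most $10F_j/\sqrt{t_\ell}$. It lies in some $E+E'$ with $E\in\mathcal E_{t_\ell}$ and $E'\in\mathcal E_{t_{\ell+1}}$. Gaussian concentration gives
$$\mathbb E\max_{E,E'}|P_{E+E'}g|\le C\sqrt{t_\ell}\log^2n.$$
Let $\mathcal R$ be the set of all remainders $h-\sum_js_jh_{j0}$ that arise. Summing over neurons and levels gives $w(\mathcal R)\le C\sqrt{qD}\log^3n$.

The set $T_{q,D}$ is covered by the sets $E+\mathcal R$, where $E=\mathbb Rf^\star+E_1+\dots+E_q$ and $E_j\in\mathcal E_{t_0}$. There are at most $\exp(CqD\log^4n)$ choices of $E$, each of dimension at most $CqD\log^2n$. If $|y|\le1$ and $y\in E+r$ with $r\in\mathcal R$, then
$$\langle g,y\rangle\le|P_Eg|+\langle g-P_Eg,r\rangle.$$
The vector $P_Eg$ is centered and independent of $g-P_Eg$. Jensen's inequality therefore yields
$$w\big(T_{q,D}\cap(E+\mathcal R)\big)\le\sqrt{\dim E}+w(\mathcal R).$$
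These intersections lie in the unit ball. By Gaussian concentration, taking their union adds at most $C\sqrt{qD}\log^2n$. ∎

**Proof of Theorem 2.** By Caffarelli's contraction theorem [18], each $\xi_i$ is a nondecreasing $\sigma$-Lipschitz function of an independent standard Gaussian variable. Symmetrization and the contraction principle give $\mathbb E\sup_{y\in T}\langle\xi,y\rangle\le\sqrt2\,\sigma w(T)$.

For a stationary point, put $R=|Y-h|+|\xi|$ and $D=\max\{1,\lceil d_{\rm lin}\rceil\}$. If $q\le n$, Lemma 1 shows that $(h-f^\star)/R\in T_{q,D}$. Apply Gaussian concentration and a union bound over $q,D\in[n]$. For any $\delta\le1/2$, with probability at least $1-\delta/2$, all these points satisfy
$$\langle\xi,h-f^\star\rangle\le C\sigma R\Big(\sqrt{q(1+d_{\rm lin})}\log^3n+\sqrt{\log(1/\delta)}\Big).\tag{7}$$

We also have $\mathbb E|\xi|^2\le n\sigma^2$. For $\delta\ge e^{-n}$, concentration of $|\xi|$ gives, with probability at least $1-\delta/2$,
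$$|\xi|\le C\sigma\sqrt n,\qquad\mathbb E|\xi|^2-|\xi|^2\le C\sigma^2\sqrt{n\log(1/\delta)}.$$
On this event, (7) holds for $q>n$ by Cauchy–Schwarz, and $R\le C\sqrt n(\sigma+\widehat L^{1/2})$. Substitute into (1). ∎

**Proof of Corollary 3.** The second term of (1) has mean zero, and $\mathbb ER^2\le Cn(\sigma^2+R_n)$. Use (7) with $\delta=n^{-4}$, the inequality $1+d_{\rm lin}\le2d_{\rm eff}$, and Cauchy–Schwarz.

On the exceptional event, use $\langle\xi,h-f^\star\rangle\le|\xi|R$. Its contribution is at most $(\delta\,\mathbb E|\xi|^4)^{1/4}(\mathbb ER^2)^{1/2}\le C\sigma(\mathbb ER^2)^{1/2}$. This proves the first bound. The second follows from $q\le D_n$. ∎

## Appendix D. Lower Bound Proofs

For one hidden layer, dividing the inputs and $\Lambda$ by a common factor and multiplying the $v_j$ by that factor preserves predictions and effective dimensions. We therefore ignore the unit ball constraint in D.1 and D.2.

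### D.1 Proof of Theorem 5

**Base inputs.** Put $\beta=1/q$. Choose $u_0,\dots,u_q\in\mathbb R^{q+1}$ such that, for distinct $i,j\in[q]$,
$$|u_0|^2=q^2,\qquad|u_j|^2=1,\qquad\langle u_i,u_j\rangle=-\beta,\qquad\langle u_0,u_j\rangle=(\beta-1)/2.$$
The Gram matrix of $u_1,\dots,u_q$ is positive definite, with Schur complement $q^2-q^2(1-\beta)^2/4>0$. So these vectors exist and are linearly independent. Add orthonormal vectors $e_1,\dots,e_m$ orthogonal to them. The base inputs are $u_0,\dots,u_q$ and $\pm e_1,\dots,\pm e_m$. Their number is $n_0=q+1+2m\le n/2$.

The sum of $u_0$ and $r$ other $u_j$ has squared norm $q^2+\beta-\beta(r-1)^2$. A sum of $u_j$ without $u_0$ has squared norm at most $q$. Hence the longest subset sums of base inputs are exactly
$$u_0+u_j+\sum_s\epsilon_se_s,\qquad j\in[q],\quad\epsilon\in\{\pm1\}^m.$$
We call these *extreme sums of type $j$*. Their squared norm is $\rho^2=q^2+\beta+m$, and every other subset sum has squared norm at most $\rho^2-\beta$. For $i,j\in[q]$,
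$$\langle u_i,u_0+u_j\rangle=\pm(1+\beta)/2,$$
with the positive sign exactly when $i=j$. Also $\langle u_0,u_0+u_j\rangle>0$.

**Probes and target.** Let $B$ be a large power of $n$. The remaining inputs, called probes, are copies of
$$B^{-1}\Big(\frac{4u_j}{1+\beta}+e_s\Big),\qquad(j,s)\in[q]\times[m].$$
Use each at least $N=\lfloor(n-n_0)/(qm)\rfloor\ge n/(4qm)$ times.

Call $\epsilon\in\{\pm1\}^{q\times m}$ *balanced* if its columns sum to zero. For such $\epsilon$, let $h^\epsilon$ be the output of the network with $s_j=1$ and
$$v_j^\epsilon=B\Big(u_0+u_j+\sum_s\epsilon_{js}e_s\Big).$$
Its base outputs do not depend on $\epsilon$. On probe $(j,s)$, only neuron $j$ is active, and the output is $2+\epsilon_{js}$.

Let $\bar f$ equal these common outputs on the base and $2$ on the probes. Set $f^\star=\bar f+\mathbf 1_{\rm base}$ and $\Lambda=\rho$.

**Location of the global minimizers.** A global minimizer exists by coercivity and has $|a_j|=|w_j|$. Up to a term independent of the network, (3) then equals
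$$\tfrac12|h-\bar f-\xi|^2+\sum_j\Delta_j,\qquad\Delta_j=\rho|v_j|-s_j\sum_{i\in\rm base}\langle x_i,v_j\rangle_+\ge0.$$
All $\Delta_j$ vanish for $v^\epsilon$. Thus every global minimizer satisfies
$$\tfrac12|h-\bar f-\xi|^2+\sum_j\Delta_j\le\tfrac12|h^\epsilon-\bar f-\xi|^2\tag{8}$$
for every balanced $\epsilon$.

Assume $|\xi|^2\le5n$. In this subsection, constants in $O(\cdot)$ are polynomial in $n$ and independent of $B$. By (8), $h=\bar f+O(1)$ and $\Delta_j=O(1)$. Summing the definitions of $\Delta_j$ gives $\sum_j|v_j|=O(B)$.

Let $z_j$ be the sum of the base inputs on which neuron $j$ is active. If $s_j\ne1$ or $z_j$ is not extreme, then $\Delta_j\ge\beta|v_j|/(2\rho)$, so $v_j=O(1)$. Otherwise,
$$\Big|v_j-\frac{|v_j|}\rho z_j\Big|^2=\frac{2|v_j|\Delta_j}\rho=O(B).\tag{9}$$

For each $i\in[q]$, the output at $u_i$ is $B(1+\beta)/2+O(1)$. Neurons with an extreme sum of another type are inactive there. For large $B$, each type must therefore occur with positive output sign. There are only $q$ neurons, so each type occurs exactly once.

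After relabeling, (9) and these outputs give $v_j=v_j^{\hat\epsilon}+O(\sqrt B)$ for some sign matrix $\hat\epsilon$. The output at $e_s$ is $Bq/2+O(1)$, so $\hat\epsilon$ is balanced. Taking $B=n^C$ makes all gates strict and equal to those of $v^{\hat\epsilon}$. The probe outputs are $2+\hat\epsilon_{js}+O(B^{-1/2})$.

**Effective dimension.** Only neuron $j$ is active at $u_j$, so Lemma 1 gives nondegeneracy. Since $c_j=O(B)$, every probe has $K_{ii}=O(1/B)$. Therefore
$$d_K\le\operatorname{tr}K(K+I)^{-1}\le\sum_i\min\{1,K_{ii}\}\le n_0+1.$$
Lemma 1 now proves part 1.

**Loss and gap.** For fixed $\epsilon$, (8) gives $\mathbb E|h-\bar f-\xi|^2\le2n$. It follows that $\mathbb E\widehat L\le3$. Expanding (8) also gives
$$\langle\xi,h-\bar f\rangle\ge\max_\epsilon\langle\xi,h^\epsilon-\bar f\rangle+\tfrac12\big(|h-\bar f|^2-(n-n_0)\big).$$
The last term is always at least $-n/2$. It is at least $-O(B^{-1/2})$ when $|\xi|^2\le5n$.

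Let $G_{js}$ be the total noise on probe $(j,s)$. Pair the rows of $\epsilon$ and assign opposite signs within each pair. The expected maximum is then at least
$$\sum_{s\le m}\sum_{i\le q/2}\mathbb E|G_{2i-1,s}-G_{2i,s}|\ge cqm\sqrt N\ge c\sqrt{qmn},$$
by comparison of the second and fourth moments. For Gaussian noise, the last constant can be taken to be $1/\sqrt{4\pi}$, and the exceptional event costs at most $ne^{-n}/2$. Since $\mathbb E\langle\xi,f^\star-\bar f\rangle=0$, identity (1) proves part 2. ∎

### D.2 Proof of Theorem 6

Put $k=q/2$, $\eta=k^{-1/4}$ and $r=\lceil100\sqrt k\log k\rceil$.

**An incoherent family with many sign relations.** We claim that there are unit vectors $t_1,\dots,t_k\in\mathbb R^r$ with $\sum_jt_j=0$ and $|\langle t_j,t_\ell\rangle|\le\eta/2$ for $j\ne\ell$, such that
$$\mathcal C=\Big\{\epsilon\in\{\pm1\}^k:\sum_j\epsilon_j=0,\ \sum_j\epsilon_jt_j=0\Big\}$$
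has at least $2^{k/2}$ elements.

Draw all coordinates independently and uniformly from $\{\pm r^{-1/2}\}$. For fixed $\epsilon$ with zero sum, the event $\sum t_j=\sum\epsilon_jt_j=0$ has probability at least $k^{-2r}$. Conditional on this event, the $r$ coordinate positions remain independent, and $|\mathbb E\langle t_j,t_\ell\rangle|\le1/(k/2-1)$. Hoeffding's inequality gives the required incoherence with conditional probability at least $1/2$. Averaging over $\epsilon$ yields a family with
$$|\mathcal C|\ge\tfrac12\binom k{k/2}k^{-2r}\ge2^{k/2}.$$
By the Sauer–Shelah lemma, $\mathcal C$ shatters at least $k/10$ coordinates. Hence $w(\mathcal C)\ge ck$.

**Networks and design.** Let $\epsilon$ be any $k\times m$ matrix whose first $m/2$ columns lie in $\mathcal C$ and whose other columns are their negatives. All rows sum to zero. Write $b_{js}=(1+\epsilon_{js})/2$.

Adjoin orthonormal vectors $e_1,\dots,e_m,y,z,g_1,\dots,g_{2k}$ to $\mathbb R^r$, and define
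$$\begin{aligned}v_j&=m^{-1/2}\sum_s\epsilon_{js}e_s-t_j+z+g_j,&s_j&=1&&(j\le k),\\v_j&=\sqrt2\,y+z+g_j,&s_j&=-1&&(j>k).\end{aligned}$$
Every $v_j$ has norm $2$. Set $\lambda\sqrt q=1/(3k)$, so that $nc_j=6k$.

The design is given below. The vectors $\varphi_j$ will be independent of $\epsilon$, orthogonal to all $e_s$, and of norm at most $1/4$. The target is the output plus the listed residual.

| Point | Input | Proportion $\omega$ | Output | Residual |
|---|---|---|---|---|
| Probe $(s,\ell)$, $\ell\le k$ | $x_{s\ell}=\eta\sqrt m\,e_s+t_\ell+\eta y/\sqrt8$ | $1/(3km)$ | $(1-\eta)b_{\ell s}$ | $-(1-\eta)\epsilon_{\ell s}/2$ |
| Anchor $(s,+)$ | $(\sqrt m\,e_s-y)/k$ | $1/(6m)$ | $1/2$ | $1-\eta(1-\eta)$ |
| Anchor $(s,-)$ | $(-\sqrt m\,e_s-y)/k$ | $1/(6m)$ | $1/2$ | $1$ |
| Tag $(j,\pm)$, $j\le2k$ | $2g_j-z\pm\varphi_j$ | $1/(12k)$ | $s_j(1\pm\langle\varphi_j,v_j\rangle)$ | $\pm16$ |

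All gates are strict. A neuron $j\le k$ is active on probe $(s,\ell)$ exactly when $b_{js}=1$ and $\ell\ne j$. It is active on the anchor with sign $\epsilon_{js}$. The other neurons are active on all probes and on no anchors. Only neuron $j$ is active on its tags.

Since $\sum_jb_{js}=k/2$ and $\sum_jb_{js}t_j=0$, the probe output is indeed
$$\sum_{j\le k,\ j\ne\ell}b_{js}(\eta-\langle t_\ell,t_j\rangle)-\frac{k\eta}2=(1-\eta)b_{\ell s}.$$
Thus the target is independent of $\epsilon$ and bounded by $18$.

**Stationarity without noise.** Condition (4) reads
$$s_jv_j=6k\sum_{\text{active points}}\omega\,(f^\star-h)\,x.$$
For each $s$, we have $\sum_\ell\epsilon_{\ell s}x_{s\ell}=0$. So the probes contribute nothing for $j>k$. For $j\le k$, they contribute $\frac{1-\eta}m\sum_sb_{js}x_{sj}$. Adding the anchors gives
$$m^{-1/2}\sum_s\epsilon_{js}e_s+\frac{1-\eta}2\Big(t_j+\frac{\eta y}{\sqrt8}\Big)-\Big(1-\frac{\eta(1-\eta)}2\Big)y.$$
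In both cases, $s_jv_j$ minus these contributions is independent of $\epsilon$, orthogonal to all $e_s$, and of norm at most $4$. Define $16\varphi_j$ to be this difference. The two tags contribute exactly $16\varphi_j$, so (4) holds. The tags also make the neuron outputs independent. By Lemma 1, every $\epsilon$ gives a nondegenerate local minimizer.

**Effective dimension.** The nonzero spectrum of $K$ is that of $\Phi\Phi^\top$, where the row of $\Phi$ for a distinct input $x$ is
$$\sqrt{6k\omega}\,\big(\mathbf 1\{\langle x,v_j\rangle>0\}\,x\big)_{j\le2k}.$$
For $j\le k$, the restriction of column $(j,e_s)$ to the probes equals $\sqrt2\eta b_{js}$ on block $s$, except at probe $(s,j)$, and is zero elsewhere.

Fill in these missing entries to obtain $\Phi_0$. On the probes, its columns $(j,e_s)$ span at most $m$ dimensions, and at most $2k(r+1)$ other columns are nonzero. Counting the anchor and tag rows gives
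$$\operatorname{rank}\Phi_0\le3m+4k+2k(r+1).$$
The matrix $\Phi-\Phi_0$ has at most $km$ nonzero entries, each of magnitude $\sqrt2\eta$, in distinct rows and columns. The fourth powers of its singular values sum to at most $4km\eta^4=4m$. Singular value interlacing and Lemma 1 give
$$d_{\rm eff}\le2k+\operatorname{rank}\Phi_0+4m\le8m.$$

**Adding noise.** Up to an additive constant, $L_\lambda$ depends on the responses only through their means at the finitely many distinct inputs. Keep $k,m$ fixed and let $n\to\infty$. By the implicit function theorem, with probability tending to one, all the minimizers above persist. They move by $O_{\mathbb P}(n^{-1/2})$ and satisfy $d_{\rm eff}\le9m$ and $\widehat L\le C$.

Let $G_{\ell s}$ be the total noise on probe $(s,\ell)$, normalized to be standard Gaussian. By (1), the minimizer indexed by $\epsilon$ has
$$\sqrt n\operatorname{gen}=\frac{1-\eta}{2\sqrt{3km}}\sum_{\ell,s}\epsilon_{\ell s}G_{\ell s}+Z+o_{\mathbb P}(1).$$
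Here $Z$ does not depend on $\epsilon$, is centered, and has variance at most $C$.

Choose $\epsilon$ to maximize the sum. The maximum has expectation $(m/2)\sqrt2\,w(\mathcal C)\ge ckm$, and variance at most $km$ by the Gaussian Poincaré inequality. Chebyshev's inequality completes the proof. ∎

### D.3 Proof of Theorem 7

We use the following fact twice. Let $U(x;\varepsilon)$ and $V(x,y)$ be smooth. Suppose $U(\cdot\,;0)$ has a nondegenerate local minimum at $x_0$, and $V(x_0,\cdot)$ has one at $y_0$. Then, as $B\to\infty$, the function $B^2U(x;1/B)+V(x,y)$ has a nondegenerate local minimum tending to $(x_0,y_0)$. Its inverse Hessian is
$$\begin{pmatrix}B^{-2}(U_{xx}^{-1}+o(1))&O(B^{-2})\\O(B^{-2})&V_{yy}^{-1}+o(1)\end{pmatrix}.\tag{10}$$
To see this, apply the implicit function theorem to $U_x+B^{-2}V_x=0$ and $V_y=0$, and then invert by blocks.

**A step in the plane.** Put $N=n-6$, $\kappa=1/(5N)$ and $H=2/\kappa$. Choose $a_1>0>a_2$ and $W_2$ so that
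$$\operatorname{diag}(|a_1|,|a_2|)\,W_2=\begin{pmatrix}2H+2&1-H\\2H&-H\end{pmatrix},$$
with $|a_b|$ equal to the norm of row $b$ of $W_2$. Let $\bar W$ be the diagonal matrix of column norms of $W_2$. Then every unit of the planar network $\bar\theta_0=(\bar W,W_2,a)\in\mathbb R^{10}$ has equal incoming and outgoing norms.

For $u=\bar Wx$ in the positive quadrant, its output is
$$\psi(u)=\big(H(2u_1-u_2)+2u_1+u_2\big)_+-\big(H(2u_1-u_2)\big)_+.$$

**Six inputs determine the step.** Choose two linearly independent inputs in each of the open cones
$$\{u_2<0<u_1\},\qquad\{0<u_2<2u_1\},\qquad\{0<H(u_2-2u_1)<2u_1+u_2\}.$$
Let $F(\bar\theta)\in\mathbb R^6$ be their outputs. Write $\gamma=W_2^\top a$, which equals $(2,1)$ at $\bar\theta_0$, and let $\bar w_1,\bar w_2$ be the rows of $\bar W$. Locally, $F$ is an invertible linear function of the three input gradients
$$\gamma_1\bar w_1,\qquad\gamma_1\bar w_1+\gamma_2\bar w_2,\qquad a_1\bar W^\top(W_2)_{1,\cdot}^\top.$$

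Modulo the four unit rescalings, any infinitesimal variation can be taken to fix $a$ and $\gamma$. If it also fixes these gradients, it fixes $\bar w_1$, $\bar w_2$ and the first row of $W_2$. It then fixes the second row because $\gamma$ is fixed.

Hence $DF(\bar\theta_0)$ has rank six, and the level set of $F$ is locally the rescaling orbit. On that orbit, $|\bar\theta|^2$ is a sum of exponentials in the four logarithmic scales, with positive definite Hessian. It is stationary at $\bar\theta_0$ because the units are balanced.

**The design.** Work in $\mathbb R^2\oplus\mathbb R^N$. Multiply the six inputs by $B$, and give them targets $BF(\bar\theta_0)$. The other inputs are $(\bar x,Le_i)$ for $i\le N$, with target zero, where
$$\bar W\bar x=\bar u=\big((1-\kappa)/4,\ (1+\kappa)/2\big).$$
Set $n\lambda=L^2/\kappa$ and $t_i=LW_1e_i\in\mathbb R^2$. With $\xi^0$ denoting the noise on the first six inputs,
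$$nL_\lambda=\tfrac12\big|B(F(\bar\theta)-F(\bar\theta_0))-\xi^0\big|^2+\frac{L^2}{2\kappa}|\bar\theta|^2+\sum_{i\le N}\Big[\tfrac12(h_i-\xi_i)^2+\frac{|t_i|^2}{2\kappa}\Big].$$

At $\bar\theta_0$ we have $h_i=\psi(\bar u+t_i)$. Since $\psi$ vanishes near $\bar u$, the point $t_i=0$ is a nondegenerate local minimum of the $i$th bracket. If $\xi_i\ge2$, another is
$$t_i=\kappa r_i(2,1),\qquad r_i=\frac{\xi_i-1}{1+5\kappa}\ge\frac12.$$
Indeed, $2u_1-u_2=\kappa(3r_i-1)>0$ there, so $\psi=2u_1+u_2$ locally and the bracket is a strictly convex quadratic. Its output is $1+5\kappa r_i\in[1,\xi_i]$. Its leverage is $\partial h_i/\partial\xi_i=5\kappa/(1+5\kappa)\le1/N$. Choose this second solution exactly when $\xi_i\ge2$.

**Passing to the full objective.** Fix the noise. First apply (10) with large parameter $L$ on the rescaling orbit, taking $x$ to be the logarithmic scales and $y=(t_i)$. For fixed large $L$, apply it again with large parameter $B$, taking $x=F(\bar\theta)-F(\bar\theta_0)$ as six of the local coordinates. This produces a nondegenerate local minimizer with strict gates.

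The residuals on the first six inputs are $O(1/B)$ by stationarity. By (10), as $B\to\infty$ and then $L\to\infty$, the matrix $S=J\widehat H^{-1}J^\top/n$ tends to a diagonal matrix. Six entries equal $1$, and the others lie in $[0,1/N]$. In this limit,
$$d_{\rm eff}\le6+\frac1N,\qquad\widehat L\le\frac{|\xi|^2}{2n},\qquad\langle\xi,h-f^\star\rangle\ge\sum_{i\le N}\xi_i\mathbf 1\{\xi_i\ge2\}.$$
Finally, $\mathbb E[\xi_i\mathbf 1\{\xi_i\ge2\}]=e^{-2}/\sqrt{2\pi}>0.053$. For large $n$, the law of large numbers and (1) give all three claims with strict inequality and probability at least $0.99$. Choosing a deterministic $L$, and then a deterministic $B$, sufficiently large retains probability at least $0.9$. ∎
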